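# ON WAVELET COEFFICIENTS FROM NOISELESS NON-EQUALLY SPACED DATA: HOW SMOOTH MUST AN UNKNOWN DESIGN DENSITY BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of Hölder smoothness $s$ on $[0,1]^d$ is observed without noise at $n$ independent points. Their density is unknown, bounded away from zero, and of Hölder smoothness $\gamma$. We ask when a fixed wavelet coefficient, or the integral of the function, can be estimated with error $n^{-s/d-1/2}$ up to logarithmic factors. This is the best rate available to someone who chooses the design. We prove that it is attainable if and only if $\gamma\ge\gamma^*$, and that otherwise every estimator loses a power of $n$. For $d\ge2$ the threshold is $\gamma^*=d/2$ for all $s$. For $d=1$ it is
$$\gamma^*=\frac1{2+2\big\lfloor\frac34\lfloor 2s\rfloor\big\rfloor},$$
which decreases like $1/(3s)$. The estimator is linear and does not use $\gamma$.

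*Key words and phrases:* Divided differences, irregular design, minimax lower bounds, Monte Carlo integration, unknown design density, wavelets.

## 1. Introduction

Every wavelet procedure starts by turning data into coefficients $\int\phi_{J,k}m$. When the design is random, this step has an error even if the values of $m$ are exact. One may treat the points as fixed and interpolate, as in Hall and Turlach (1997), or one may exploit their distribution. Pensky and Vidakovic (2001) took the second route and divided each observation by a leave-one-out estimate of the design density $f$. Their bound for the resulting regression estimator depends on the smoothness $\gamma$ of $f$, and for fixed $\gamma$ it stops improving as the smoothness $s$ of $m$ grows. This raises the question of how much smoothness of $f$ the computation of a coefficient really needs, and whether smoothness of $m$ can replace it.

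We study this question for exact observations and densities bounded away from zero on $[0,1]^d$, so that the design is the only source of error. The benchmark is due to Bakhvalov (1959): the optimal error of integration from $n$ values is of order $n^{-s/d}$ for deterministic methods and $n^{-s/d-1/2}$ for randomized ones. Independent points, treated as fixed, give the first rate; see Krieg and Sonnleitner (2024). Independent points with a known law give the second; see Krieg *et al.* (2022) for the uniform law and Leluc *et al.* (2025) for $s\le1$.

For unknown $f$, the closest work is that of Delyon and Portier (2016). They showed that corrected leave-one-out weights converge faster than $n^{-1/2}$ when $f$ has more than $3d/4$ derivatives. Their bounds do not reach Bakhvalov's rate and never fall below $n^{-1}$.

In this paper we find, for all $s$ and $d$, the necessary and sufficient condition on $\gamma$ for Bakhvalov's rate to be attainable up to logarithms. In two or more dimensions no smoothness of $m$ compensates for $\gamma<d/2$. On the line every $\gamma>0$ suffices once $s\ge\frac12+\frac1{3\gamma}$, and the exact boundary is a staircase.

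Several tools are borrowed. Correcting a pilot approximation by a Monte Carlo step goes back to Bakhvalov. The simple rule (2.3) uses the bias corrections of Robins *et al.* (2008), with independent factors as in Newey and Robins (2018). Priors that correlate two unknown functions were used for lower bounds by Robins *et al.* (2009). The contributions here are the quadrature rule of Lemmas 1 and 2 and the perturbations of Lemma 3, which remain hidden even from exact observations.

## 2. The estimator and its rate of convergence

Let $X_1,\dots,X_n$ be independent with density $f$ on $D=[0,1]^d$, and let $Y_i=m(X_i)$. The target is
$$c(m)=\int_D\phi(x)m(x)\,dx, \tag{2.1}$$
where $\phi$ is fixed and known. Denote by $\|g\|_s$ the Hölder norm, that is, the maximum of the sup-norms of the derivatives of order at most $\lceil s\rceil-1$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. Fix $s,\gamma>0$ and $L>1$. The conditions are as follows.

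A1. $\|m\|_s\le1$.

A2. $\|f\|_\gamma\le L$ and $f\ge1/L$ on $D$.

A3. $\phi$ is bounded, vanishes outside $D$, and exceeds a positive constant on some cube. If $d=1$, then also $\int|\phi(x+t)-\phi(x)|\,dx=O(|t|^{1/2})$.

Condition A3 holds for $\phi=\mathbf 1_D$, and for Haar and Daubechies scaling functions and wavelets supported in $D$. Put
$$R_n=\inf_{\hat c}\sup_{m,f}\big[\mathbb E(\hat c-c(m))^2\big]^{1/2},$$
where the infimum is over all estimators and the supremum is subject to A1 and A2. Below, $C$ and $c$ are positive constants that may depend on $s,\gamma,d,L,\phi$, and $n$ is large.

Bakhvalov's argument gives $R_n\ge cn^{-s/d-1/2}$. Indeed, place $2n$ disjoint bumps of height $cn^{-s/d}$, with random signs, in the cube of A3. At least $n$ of them contain no design point, and each changes $c(m)$ by at least $cn^{-1-s/d}$.

Define
$$Q=\begin{cases}1+\big\lfloor\frac34\lfloor2s\rfloor\big\rfloor,&d=1,\\ 1,&d\ge2,\end{cases}\qquad\qquad\gamma^*=\frac d{2Q}. \tag{2.2}$$

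To construct the estimator, let $1/h=\lceil(n/\ln^2n)^{1/d}\rceil$ and split the sample in halves. Given a cube $I$, divide it into $M_0^d$ equal subcubes and take one point of the first half-sample in each. Let $P_I$ be the least squares polynomial of degree less than $s$ fitted at these points. By Markov's inequality we can fix $M_0=M_0(s,d)$ so that the sup-norm on $I$ of any such polynomial is at most twice its largest modulus at the chosen points. If a required subcube is empty, the estimator is set to zero.

*The case $Q=1$.* Partition $D$ into cubes $I$ of side $h$. Let $K$ be the kernel of the orthogonal projection of $L_2(D)$ onto the polynomials of degree at most $k_0=\lceil d/2\rceil$. For nodes $z_0,\dots,z_{k_0}\in D$ put
$$T(g)=g(z_0)\sum_{l=0}^{k_0}\prod_{i=1}^l\big(1-K(z_0,z_i)\big). \tag{2.3}$$
Let $g_I$ be the function $\phi(m-P_I)$ on $I$, transported to $D$, and define
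$$\hat c_n=\sum_I\Big[\int_I\phi P_I+h^d\,T(g_I)\Big]. \tag{2.4}$$

*The case $Q\ge2$.* Here $d=1$ and $s\ge1$. Put
$$q=Q-1,\qquad j=\lceil q/3\rceil,\qquad N=q+j+1.$$
Since $q+j=\lceil4q/3\rceil$, definition (2.2) gives
$$N-1\le2s,\qquad N-1\le4j. \tag{2.5}$$
Let $z_1,\dots,z_N$ lie on the unit circle $\mathbb T\subset\mathbb C$. For nonempty $A\subset\{1,\dots,N\}$, write $g[A]$ for the divided difference of $g$ at the nodes $z_i$, $i\in A$. The rule is
$$T(g)=\mathbf 1\Big(\min_{i\ne l}|z_i-z_l|\ge n^{-2}\Big)\ \mathrm{Re}\sum_A\kappa_A(z)\,g[A], \tag{2.6}$$
with the trigonometric polynomials $\kappa_A$ of (3.7).

Take a smooth $\omega$ supported in $(-1,1)$ with $\sum_k\omega(x-k)=1$. For $0\le k\le1/h$ let $\omega_k(x)=\omega(x/h-k)$ and $I_k=[(k-1)h,(k+1)h]\cap D$, and let $\bar\phi_k$ be the average of $\phi$ over $I_k$. For $0<k<1/h$, let $g_k$ be the function $\omega_k(m-P_{I_k})$ with $I_k$ wrapped once around $\mathbb T$. Define
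$$\hat c_n=\sum_k\int\phi\,\omega_kP_{I_k}+2h\sum_{0<k<1/h}\bar\phi_k\,T(g_k). \tag{2.7}$$

In (2.4) and (2.7), the nodes of $T$ are the images of the first points of the second half-sample that fall in the cell concerned. If there are too few, that value of $T$ is set to zero. The estimator is linear in the $Y_i$ and depends on neither $\gamma$ nor $L$.

**THEOREM 2.1.** *Let $Y_i=m(X_i)$ and let* A1–A3 *hold.*

(i) *For every $\gamma>0$, uniformly in $m$ and $f$,*
$$\big[\mathbb E(\hat c_n-c(m))^2\big]^{1/2}\le C(\ln n)^C\,n^{-s/d}\big(n^{-1/2}+n^{-Q\gamma/d}\big).$$

(ii) *If $\gamma<\gamma^*$, there is $\epsilon>0$ such that $R_n\ge n^{-s/d-1/2+\epsilon}$ for all large $n$.*

*Consequently, $R_n=n^{-s/d-1/2+o(1)}$ if and only if $\gamma\ge\gamma^*$.*

Section 3 contains the proof. For $d=1$ the first thresholds are:

| $s$ | $(0,1)$ | $[1,\frac32)$ | $[\frac32,2)$ | $[2,3)$ | $[3,\frac72)$ | $[\frac72,4)$ | $[4,5)$ |
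|---|---|---|---|---|---|---|---|
| $\gamma^*$ | $1/2$ | $1/4$ | $1/6$ | $1/8$ | $1/10$ | $1/12$ | $1/14$ |

The factor $3/4$ can be explained informally. Within a cell the design density is $1+u$, with $u$ of order $h^\gamma$, and the rule must cancel the first $q$ powers of $u$ in the bias. It does so by giving large weights to rare clusters of $q+1$ points. Each of $j$ further points allows these weights to annihilate two more polynomial degrees. Clusters of diameter $r$ then contribute $r^{2\min(s,2j)-(q+j)}$ to the variance. This is bounded exactly under (2.5).

The theorem does not determine the logarithmic factors or the exponent below $\gamma^*$. Also, the weights in (2.6) can be as large as a power of $n$, and no claim is made about this rule for noisy responses.

## 3. Proof of Theorem 2.1

Lemmas 1 and 2 construct the rule (2.6), and Lemma 3 prepares the lower bound. Integrals over $\mathbb T^N$ use normalized Lebesgue measure. For $\lambda\in\mathbb Z^N$ write $|\lambda|=\sum|\lambda_i|$. For a Laurent polynomial $G=\sum\hat G(\lambda)z^\lambda$ and a weight $\theta$ on $\mathbb Z^N$, put $\langle\theta,G\rangle=\sum\theta(\lambda)\hat G(\lambda)$.

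We use the standard form of the divided differences of $w\mapsto w^\nu$. Let $p=|A|-1$. For $\nu\ge0$, $w^\nu[A]$ is the sum of all monomials of degree $\nu-p$ in the $z_i$, $i\in A$. For $\nu<0$, it is $(-1)^p\prod_{i\in A}z_i^{-1}$ times the sum of all monomials of degree $|\nu|-1$ in the $z_i^{-1}$, $i\in A$.

**LEMMA 1.** *Let $q,j\ge1$ and $N=q+j+1$. There are weights $c_A$, supported on the hyperplanes $\sum\lambda_i=1-|A|$, such that*

(a) *$|c_A(\lambda)|\le C(1+|\lambda|)^{1-|A|}$, and $c_A$ has finite support if $|A|\le2j$;*

(b) *for every $\nu\in\mathbb Z$ and every $\mu\in\mathbb Z^N$ with at most $q$ nonzero coordinates,*
$$\sum_A\big\langle c_A,\ z^\mu\,w^\nu[A]\big\rangle=\mathbf 1(\nu=0,\ \mu=0).$$

**PROOF OF LEMMA 1.** The Laurent polynomial $D_A=z^\mu w^\nu[A]$ is homogeneous of degree $\nu+\sum\mu_i+1-|A|$. If $\nu+\sum\mu_i\ne0$, both sides of (b) vanish for any weights on the stated hyperplanes. So assume $\nu+\sum\mu_i=0$. None of the weights below depends on $\nu$ or $\mu$.

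*An interpolation identity.* Let $F$ be the polynomial in $w$ of degree less than $N$ that interpolates $z^\mu w^\nu$ at $z_1,\dots,z_N$. Let $F_A$ be its divided difference at the node $1$ together with the nodes $z_i$, $i\in A$. Then $F_{\{1,\dots,N\}}=0$ and
$$F_A=D_{A\cup i}+(1-z_i)F_{A\cup i},\qquad i\notin A. \tag{3.1}$$
Thus each $F_A$ is a combination of the $D_B$ with fixed polynomial coefficients, and its exponents lie in the slab $\Sigma=\{-N<\sum\lambda_i\le0\}$.

Write $\simeq$ for equality up to terms $\langle\theta,D_B\rangle$ with finitely supported $\theta$. Such terms are allowed by (a). If $\theta$ has finite support within $\Sigma$, then $\langle\theta,F_A\rangle\simeq0$.

The function $z^\mu-F_\emptyset$ vanishes whenever some $z_i=1$. Apply to it, in each variable, the functional "value at 1 minus integral". The result is $(-1)^N$ times its integral. The result is also the sum of its coefficients over the exponents with no zero coordinate, and $\mu$ is not such an exponent. Hence
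$$\mathbf 1(\mu=0)=\hat F_\emptyset(0)-(-1)^N\sum_O\langle\mathbf 1_O,F_\emptyset\rangle, \tag{3.2}$$
where $O$ runs over the orthants
$$O=\{\lambda:\ \lambda_i\le-1\text{ for }i\in S^-,\ \ \lambda_i\ge1\text{ for }i\in S^+\}$$
and $(S^-,S^+)$ partitions $\{1,\dots,N\}$. If one part is empty, $O\cap\Sigma$ is finite. Fix an orthant with both parts nonempty.

*A vanishing property.* We claim that
$$\hat D_A=0\ \text{ on }O\qquad\text{if }\ |A\cap S^-|\le j\ \text{ and }\ |A\cap S^+|\le j. \tag{3.3}$$
Let $\lambda\in O$ be an exponent of $D_A$. If $\nu\ge0$, then $\lambda_i\ge\mu_i$ for all $i$, with equality off $A$. So $\mu_i\neq0$ for every $i\notin A\cap S^+$. If $\nu<0$, the inequalities are reversed, and $\mu_i\ne0$ for every $i\notin A\cap S^-$. In either case $\mu$ has at least $N-j=q+1$ nonzero coordinates, a contradiction.

*Summation by parts.* Let $\nabla_i\theta(\lambda)=\theta(\lambda)-\theta(\lambda+\mathbf e_i)$, with $\mathbf e_i$ the $i$-th unit vector. Then $\langle\theta,(1-z_i)G\rangle=\langle\nabla_i\theta,G\rangle$. Put $a_i=-\lambda_i$ for $i\in S^-$ and $a_i=1-\lambda_i$ for $i\in S^+$.

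Let $S$ be either part, $\alpha=\sum_{i\in S}a_i$, and $(\alpha)_k=\alpha(\alpha-1)\cdots(\alpha-k+1)$. For $U\subset S$ and $i\in S\setminus U$, define the following functions of the coordinates in $S$:
$$\theta_{U,i}=\frac{|U|!\,a_i}{(\alpha)_{|U|+1}},\qquad\theta_U=\sum_{i\in S\setminus U}\theta_{U,i}.$$
They are set to zero if the denominator vanishes or if some coordinate in $S$ violates the inequality defining $O$. Note that $\theta_S=0$. Also, $\theta_\emptyset$ is the indicator of those inequalities unless $\alpha=0$.

For $|U|=k\ge1$ we have
$$\sum_{i\in U}\nabla_i\theta_{U\setminus i,\,i}=\theta_U, \tag{3.4}$$
except possibly where the inequalities hold and $0\le\alpha\le N$. Indeed, if exactly one of $\lambda$ and $\lambda+\mathbf e_i$ satisfies the inequalities, then $a_i=0$ at $\lambda+\mathbf e_i$, so there are no boundary terms. With $a_U=\sum_{i\in U}a_i$, the left side is therefore
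$$(k-1)!\Big[\frac{a_U}{(\alpha)_k}-\frac{a_U-k}{(\alpha-1)_k}\Big]=\frac{k!\,(\alpha-a_U)}{(\alpha)_{k+1}}=\theta_U.$$
On $O\cap\Sigma$ we have $|\alpha|=|\lambda|/2+O(1)$ for either part. Hence the exceptional points of $O\cap\Sigma$ are finite in number, and on this set
$$|\theta_{U,i}|+|\theta_U|\le C(1+|\lambda|)^{-|U|}. \tag{3.5}$$

*Adding the nodes one at a time.* Denote the weights of the two parts by $\theta^-$ and $\theta^+$. For $U\subset S^-$ and $U'\subset S^+$ put
$$J(U,U')=\langle\theta^-_U\theta^+_{U'},F_{U\cup U'}\rangle,$$
so that $\langle\mathbf 1_O,F_\emptyset\rangle\simeq J(\emptyset,\emptyset)$. Split $\theta_U^-$ into the terms $\theta^-_{U,i}$, apply (3.1) with the same $i$, and use (3.4). This gives
$$\sum_{|U|=k-1}J(U,U')\simeq\sum_{|U|=k}\Big[\sum_{i\in U}\big\langle\theta^-_{U\setminus i,\,i}\,\theta^+_{U'},\,D_{U\cup U'}\big\rangle+J(U,U')\Big]. \tag{3.6}$$
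The same relation holds with the parts interchanged.

Use the interchanged relation $\min(j,|S^+|)$ times, keeping $U=\emptyset$. All terms containing a $D_A$ vanish by (3.3). If $|S^+|\le j$, nothing remains, because $\theta^+_{S^+}=0$. Otherwise we are left with $\sum_{|U'|=j}J(\emptyset,U')$, and we apply (3.6) for $k=1,\dots,|S^-|$. The terms with $|U|\le j$ vanish by (3.3), and $\theta^-_{S^-}=0$. Therefore
$$\langle\mathbf 1_O,F_\emptyset\rangle\simeq\sum_{|U'|=j}\ \sum_{|U|>j}\ \sum_{i\in U}\big\langle\theta^-_{U\setminus i,\,i}\,\theta^+_{U'},\,D_{U\cup U'}\big\rangle.$$
Each set $A=U\cup U'$ here has more than $2j$ elements, and its weight is $O((1+|\lambda|)^{1-|A|})$ by (3.5). Substitute this in (3.2) and restrict the total weight of $D_A$ to the hyperplane $\sum\lambda_i=1-|A|$. This proves the lemma.

**LEMMA 2.** *Assume* (2.5). *The $\kappa_A$ in* (2.6) *can be chosen so that every real $g$ on $\mathbb T$ with $\|g\|_s\le1$ satisfies $\|T(g)\|_{L_2}\le C\ln^2n$ and*
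$$\Big|\int T(g)\prod_{i=1}^N(1+u(z_i))\,dz-\int g\Big|\le C\ln^2n\,\big(\delta^{q+1}+n^{-1}\big)$$
*whenever $\int u=0$ and $|u|\le\delta\le1$.*

**PROOF OF LEMMA 2.** Let $\Lambda=n^{4N+2}$ and $\Lambda'=n^2\Lambda^{4j}$, and put
$$\kappa_A(z)=\sum_{|\lambda|\le\Lambda'}c_A(\lambda)z^{-\lambda},\qquad T_0(g)=\sum_A\kappa_A\,g[A]. \tag{3.7}$$
Let $b_\nu(\mu)=\int T_0(w^\nu)z^\mu dz$. This is the sum in Lemma 1(b) with truncated weights, and it vanishes unless $\sum\mu_i=-\nu$.

*A bound for the norm.* Let $|\nu|\le\Lambda$ and $v=2+|\nu|$. With $p=|A|-1$, the expression $w^\nu[A]$ has at most $Cv^p$ monomials. Their exponents have length at most $Cv$ and lie in a lattice plane of dimension $p$. The part of such a plane in any dyadic shell contributes $O(1)$ to the sum of $(1+|\lambda|)^{-p}$. So Lemma 1(a) gives
$$|b_\nu(\mu)|\le C\ln v\ \text{ for all }\mu,\qquad |b_\nu(\mu)|\le C(v/|\mu|)^{2j}\ \text{ for }|\mu|\ge Cv. \tag{3.8}$$
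Moreover $b_\nu(\mu)=0$ for $|\mu|>2\Lambda'$. Summing squares over a hyperplane of dimension $N-1\le4j$, we obtain
$$\|T_0(w^\nu)\|_{L_2}^2\le Cv^{N-1}\ln^2n.$$
The same count gives $\|\kappa_A\|_{L_2}^2\le C\ln n$.

Let $g_\Lambda$ be the Fourier partial sum of $g$ of order $\Lambda$. By Jackson's theorem, $\sum_{|\nu|\ge k}|\hat g(\nu)|^2\le Ck^{-2s}$. The functions $T_0(w^\nu)$ are orthogonal and $N-1\le2s$, so
$$\|T_0(g_\Lambda)\|_{L_2}^2\le C\ln^3n.$$
Since $s\ge1$, we have $\|g-g_\Lambda\|_\infty\le C\Lambda^{-1/2}$. Where the nodes are $n^{-2}$-separated, all divided differences of $g-g_\Lambda$ are therefore $O(1/n)$. Thus $\|T(g-g_\Lambda)\|_{L_2}\le Cn^{-1}\ln n$, and the first assertion follows.

*A bound for the bias.* The nodes fail to be separated on a set of measure $O(n^{-2})$. By the Cauchy–Schwarz inequality,
$$\|T(g)-\mathrm{Re}\,T_0(g_\Lambda)\|_{L_1}\le Cn^{-1}\ln^2n,$$
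so it suffices to treat $T_0(g_\Lambda)$.

Write $\prod(1+u(z_i))=\Pi_1+\Pi_2$, where $\Pi_1$ collects the terms with at most $q$ factors $u$. Since $|\Pi_2|\le C\delta^{q+1}$, this part contributes $O(\delta^{q+1}\ln^2n)$.

The function $\Pi_1$ is bounded and has integral 1, and its frequencies $\mu$ have at most $q$ nonzero coordinates. At such frequencies with $|\mu|\le\Lambda'/2$ the truncation has no effect, so the coefficients of $T_0(g_\Lambda)-\int g$ vanish by Lemma 1(b). By (3.8), the sum of its squared coefficients at the remaining such frequencies is at most
$$C\Lambda^{4j}(\Lambda')^{q-4j}\le Cn^{-2}.$$
Parseval's identity completes the proof.

We turn to the lower bound. From here on, $j=\lceil Q/3\rceil$ and $N$ is an arbitrary number of points. If $d=1$, definition (2.2) gives $Q+j>2s$, and we fix $\sigma$ with
$$\max\{s,(Q+j-1)/2\}<\sigma<(Q+j)/2.$$
As $Q\ge3j-2$, this implies $\sigma>2j-3/2$. If $d\ge2$, take $\sigma=s+1$. Let $H$ be the $L_2$-Sobolev space on $\mathbb R^d$ of order $\sigma+d/2$.

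Fix smooth functions $\zeta\not\equiv0$ and $\chi$, with values in $[0,1]$ and supports in the interior of $D$, such that $\chi=1$ on the support of $\zeta$. For a finite set $X\subset D$ define the seminorm
$$\|b\|_X=\inf\big\{\|\tilde b\|_H:\ \tilde b=b\ \text{ on }X\cap\{\zeta>0\}\big\}.$$

Now let $p=\min(d,2)$, and let $x'$ denote the first $p$ coordinates of $x$. For $d=1$ take $\psi(y)=(1+y^2)^{-1}$. For $d\ge2$ take a smooth $\psi:\mathbb R^2\to[0,1]$ with $\psi(0)=1$, supported in $|y|\le1/2$. For small $r>0$ and $a\in[0,1]^p$, put
$$u_a(x)=\chi(x)\,\psi\big((x'-a)/r\big).$$
There is a constant $K_0$ such that $\|u_a\|_\gamma\le r^{-K_0}$ and $r^{-p}\|u_a^l\|_H\le r^{-K_0}$ for $1\le l\le Q+1$.

For $X=\{x_1,\dots,x_N\}$, let $e_k$ be the $k$-th elementary symmetric function of the numbers $u_a(x_i)$. Define
$$V_{a,X}=\sum_{k=0}^Q(-1)^{Q-k}e_k\,u_a^{Q+1-k},\qquad V_X=r^{-p}\int_{[0,1]^p}V_{a,X}\,da. \tag{3.9}$$

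**LEMMA 3.** *There is $\kappa>0$ such that, for small $r$ and all $N\ge1$, a set $X$ of $N$ independent uniform points in $D$ satisfies*
$$\mathbb E\|V_X\|_X^2\le\big(C\ln(1/r)\big)^Nr^\kappa.$$

**PROOF OF LEMMA 3.** *The case $d=1$.* Put $\rho(x)=(1+(x-a)^2/r^2)^{1/2}$. At a point $x\in X$ with $\zeta(x)>0$ we have $u_a(x)=\rho(x)^{-2}$, and so
$$\sum_k(-1)^ke_k\,\rho(x)^{2k}=\prod_i\big(1-u_a(x_i)\rho(x)^2\big)=0.$$
At such points $V_{a,X}$ therefore agrees with both of the functions
$$B_1=\sum_{k\le Q}(-1)^{Q-k}e_k\rho^{2(k-Q-1)},\qquad B_2=-\sum_{k>Q}(-1)^{Q-k}e_k\rho^{2(k-Q-1)}.$$
The first decays away from $a$, and the second is a polynomial.

Take a smooth $\Phi$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. For $1\le R\le2/r$ we use the interpolant
$$\big(1-\Phi(\rho^2/R^2)\big)B_1+\Phi(\rho^2/R^2)B_2.$$
With $y=(x-a)/(rR)$ we have $\rho^2/R^2=R^{-2}+y^2$. So the $k$-th term of the interpolant is $e_kR^{2(k-Q-1)}$ times a function of $y$ whose $H$-norm is at most $C^{k+1}$, uniformly in $R$. Returning from $y$ to $x$ multiplies this norm by at most $C(rR)^{-\sigma}$.

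Let $\rho_1\le\dots\le\rho_N$ be the ordered values $\rho(x_i)$, all in $[1,2/r]$. Since $e_k\le2^N\prod_{i\le k}\rho_i^{-2}$,
$$\|V_{a,X}\|_X\le C^N(rR)^{-\sigma}R^{-2Q-2}\max_{0\le k\le N}\prod_{i\le k}(R/\rho_i)^2.$$
Choose $R=2/r$ if $N\le Q+j$, and $R=\rho_{Q+j+1}$ otherwise. Then
$$\|V_{a,X}\|_X\le\begin{cases}C\,r^{-2(N-Q-1)}\prod_{i\le N}\rho_i^{-2},&N\le Q+j,\\[3pt] C^Nr^{-\sigma}\rho_{Q+j+1}^{\,2j-2-\sigma}\prod_{i\le Q+j}\rho_i^{-2},&N>Q+j.\end{cases} \tag{3.10}$$

If $g_1=\psi$ and $g_2,\dots,g_k$ are fixed functions in $L_2(\mathbb R)$, the Cauchy–Schwarz inequality with weight $g_1$ gives
$$\mathbb E\Big(\frac1r\int_0^1\prod_{i\le k}g_i\Big(\frac{x_i-a}r\Big)da\Big)^2\le Cr^{k-1}.$$
This applies to (3.10), because $\sigma+2-2j>1/2$. In the second line we first bound the ordered product by the sum over the at most $N^{Q+j+1}$ choices of indices.

For $N\le Q+j$ the resulting power of $r$ is
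$$N-1-4(N-Q-1)\ge Q+3-3j\ge1.$$
For $N>Q+j$ it is $Q+j-2\sigma\in(0,1)$. So $\kappa=Q+j-2\sigma$ will do.

*The case $d\ge2$.* Now $Q=1$. Regard $z_i=x_i'$ as complex numbers. Since $\|V_X\|_H\le CNr^{-K_0}$, the event that two of the $z_i$ are within $r^{K_0+1}$ of each other contributes at most $CN^4r^2$. We exclude this event.

As $V_{a,X}(x_i)=\sum_{l\ne i}u_a(x_i)u_a(x_l)$, the restriction of $V_X$ to $X$ has the form
$$\sum_{i<l}b_{il}\mathbf 1_{\{x_i,x_l\}},\qquad0\le b_{il}\le C\,\mathbf 1(|z_i-z_l|\le r).$$
It suffices to treat the pair $(1,2)$ with $|z_1-z_2|\le r$. We interpolate its indicator by $\chi\,\mathrm{Re}\,B$ for a polynomial $B$ on the plane. Note that $\chi$ times a product of at most $N$ affine functions with bounded coefficients has $H$-norm at most $C^N$.

Suppose first that $|z_l-z_1|>\sqrt r$ for all $l\ge3$. Let $P(z)=\prod_{l\ge3}(z-z_l)$, and let $B$ be $P$ times the complex linear interpolant of $1/P$ at $z_1,z_2$. Since
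$$|P(z_1)/P(z_2)-1|\le C^N|z_1-z_2|/\sqrt r,$$
the squared norm is at most $C^Nr^{-1}|P(z_1)|^{-2}$. Integration over $z_2$ gives a factor $Cr^2$, and integration over each further point gives $C\ln(1/r)$. The contribution is at most $(C\ln(1/r))^Nr$.

Suppose next that some other point, say $z_3$, is within $\sqrt r$ of $z_1$. We interpolate the indicators of $z_1$ and $z_2$ separately. For $z_1$, multiply $\prod_{l\ge4}(z-z_l)/(z_1-z_l)$ by one of two factors:

- the quadratic $\prod_{l=2,3}(z-z_l)/(z_1-z_l)$;
- the real affine function equal to 1 at $z_1$ and to 0 at $z_2$ and $z_3$.

If $\vartheta$ is the angle of the triangle $z_1z_2z_3$ at $z_1$, the gradient of the second factor has length
$$\frac{|z_2-z_3|}{|z_1-z_2|\,|z_1-z_3|\,|\sin\vartheta|}.$$
The better choice thus has squared norm at most
$$C^N\min\{1,\ r/\sin^2\vartheta\}\prod_{l\ge2}|z_l-z_1|^{-2}.$$
In polar coordinates about $z_1$, with all radii at least $r^{K_0+1}$, this integrates to at most $(C\ln(1/r))^N\sqrt r$. The point $z_2$ is handled in the same way. The lemma follows with $\kappa=1/2$.

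**PROOF OF THEOREM 2.1.**

*The upper bound.* By A2, the probability that some cell or subcube lacks the required points decays faster than any power of $n$. Fix a first half-sample that leaves no subcube empty. On each cell $I$, the choice of $M_0$ ensures that $P_I$ differs from a Taylor polynomial of $m$ by $O(h^s)$. Hence $m-P_I$, rescaled to a unit cube, has Hölder norm $O(h^s)$. In particular, cells with too few points of the second half-sample contribute negligibly to the risk.

Let $Q=1$, and condition on which cell contains each point of the second half-sample. The nodes are then independent. In a given cell their rescaled density $f_I$ and its projection $\pi=Kf_I$ satisfy
$$\|1-\pi\|_\infty\le Ch^{\min(\gamma,1)},\qquad\|f_I-\pi\|_\infty\le Ch^{\gamma'},\qquad\gamma'=\min(\gamma,d/2).$$
By (2.3),
$$\mathbb E\,T(g_I)=\int g_I\Big[1-(1-\pi)^{k_0+1}+(f_I-\pi)\sum_{l\le k_0}(1-\pi)^l\Big]=\int g_I+O(h^{s+\gamma'}).$$
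Also $|T(g_I)|\le Ch^s$. Thus (2.4) has conditional bias $O(h^{s+\gamma'})$ and conditional variance $O(h^{2s+d})$.

Let $Q\ge2$. Condition A3 gives $\sum_k\int_{I_k}|\phi-\bar\phi_k|\le Ch^{1/2}$, and the two boundary cells contribute $O(h^{s+1})$. Hence
$$\hat c_n-c(m)=2h\sum_{0<k<1/h}\bar\phi_k\Big[T(g_k)-\int g_k\Big]+O(h^{s+1/2}).$$
Treat even and odd $k$ separately, so that the cells do not overlap, and condition on cell membership as before. The nodes in a cell have density $1+u$ with $|u|\le Ch^{\min(\gamma,1)}$, and $\|g_k\|_s\le Ch^s$. By Lemma 2, each of the two sums has conditional bias at most $Ch^s(h^{Q\gamma}+h)\ln^2n$ and conditional variance at most $Ch^{2s+1}\ln^4n$. This proves (i).

*The priors for the lower bound.* Assume $Q\gamma/d<1/2$. Divide the cube of A3 into $M\asymp n\ln n$ equal cells, and now let $h$ denote their side. Put
$$\beta=2nh^d\asymp1/\ln n,\qquad r=n^{-\eta},\qquad\delta=h^\gamma r^{K_0+1},\qquad t=M^{-1/2}r^{-\kappa/4}.$$
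Because $Q\gamma/d<1/2$, we can fix $\eta>0$ so small that
$$t\,\delta^{-Q}r^{-K_0}\le n^{-c},\qquad h^{2\gamma}\le r^\kappa. \tag{3.11}$$

Let $G$ be the centered Gaussian field with reproducing kernel Hilbert space $H$. This is the Matérn field, whose paths are locally Hölder of every order below $\sigma$; see van der Vaart and van Zanten (2011). By Fernique's theorem, $\|\zeta G\|_s$ has Gaussian tails. To each $b\in H$ corresponds a centered Gaussian variable $\xi(b)$, linear in $b$ and in $G$, with
$$\mathbb E\,\xi(b)^2=\|b\|_H^2,\qquad\mathbb E\,\xi(b)G(x)=b(x).$$
By orthogonal projection, the conditional expectation of $\xi(b)$ given the values of $\zeta G$ on $X$ has variance $\|b\|_X^2$.

Identify a cell with $D$. Under the base prior $\pi_0$, draw independently the field $G$, a uniform $a\in[0,1]^p$, and a uniform $k\in\{0,\dots,Q\}$. On the cell put
$$m=\frac{h^s}{\ln n}\,\zeta G,\qquad\tilde f=1+k\delta u_a.$$
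Outside the cells put $m=0$ and $\tilde f=1$. The design density is $f=\tilde f/\int\tilde f$.

Let $w_k=(-1)^{Q-k}\delta^{-Q}/(k!(Q-k)!)$ be the weights of the divided difference at $0,\delta,\dots,Q\delta$. Define
$$b_{a,\tau}=\exp\Big(\beta\tau\int u_a\Big)\sum_{l=0}^Q(-\tau)^lu_a^{l+1},\qquad W=t\,(Q+1)\,r^{-p}w_k\,\xi(b_{a,k\delta}).$$
For a small constant $c_0$ let $\Omega=\{|W|\le1,\ \|\zeta G\|_s\le c_0\ln n\}$. Under $G\mapsto-G$ this event is invariant and $W$ changes sign. Therefore
$$d\pi_\pm=(1\pm W)\mathbf 1_\Omega\,d\pi_0/\pi_0(\Omega)$$
are probability measures. Our two priors draw all cells independently from $\pi_+$, or all from $\pi_-$. Under both, A1 holds by the choice of $c_0$, and A2 holds because $\|\tilde f-1\|_\gamma=O(r)$.

By (3.11) and the Gaussian tails, $\pi_0(\Omega^c)$ decays faster than any power of $n$. So does the total variation distance between $\pi_\pm$ and the signed measure $(1\pm W)\pi_0$, and hence that between their $M$-fold products. We may therefore compute with the signed measures.

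*The priors are indistinguishable.* Let $m$ be observed on a Poisson process of intensity $2n\tilde f$. With probability tending to one it has at least $n$ points, and $n$ of them chosen at random form a sample from $f$. Thus it suffices to work in this experiment, in which the cells are independent.

Given $a$ and $k$, the configuration $X$ in a cell has density
$$\ell_{a,k}(X)=\exp\Big(-\beta k\delta\int u_a\Big)\prod_i\big(1+k\delta u_a(x_i)\big)\ge\tfrac12$$
relative to the Poisson process of intensity $\beta$ on $D$. Let $\ell(X)$ be its average over $a$ and $k$. Let $\overline W$ be the conditional expectation of $W$, under $\pi_0$, given the data in the cell. Since $G$ is independent of $(a,k,X)$, the conditional second moment of $\overline W$ given $X$ is $t^2\|\tilde V_X\|_X^2/\ell(X)^2$, where
$$\tilde V_X=r^{-p}\int\sum_kw_k\,\ell_{a,k}(X)\,b_{a,k\delta}\,da.$$

The exponential factors cancel. The sum over $k$ is thus the $Q$-th divided difference of the $H$-valued polynomial
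$$\tau\mapsto\prod_i\big(1+\tau u_a(x_i)\big)\sum_{l\le Q}(-\tau)^lu_a^{l+1}.$$
Its coefficient of $\tau^Q$ is $V_{a,X}$ of (3.9). Bounding the next derivative, we get
$$\|\tilde V_X-V_X\|_H\le C^{N+1}\delta r^{-K_0}\le C^{N+1}h^\gamma,$$
where $N$ is the number of points of $X$. Average over the Poisson law of $N$, noting that $\beta\ln(1/r)\le C$. Lemma 3 and (3.11) give
$$\mathbb E_0\overline W^2\le Ct^2r^\kappa=CM^{-1}r^{\kappa/2}.$$

Under the signed priors, the data have density $\prod_{\rm cells}(1\pm\overline W)$ relative to their law under the base prior. Since $\mathbb E_0\overline W=0$,
$$\mathbb E_0\Big[\prod_{\rm cells}(1\pm\overline W)-1\Big]^2=\big(1+\mathbb E_0\overline W^2\big)^M-1\to0.$$
Hence the total variation distance between the laws of the data under the two priors tends to zero.

*The priors separate the target.* A cell $I$ contributes $h^{s+d}\Theta_I/\ln n$ to $c(m)$. Here $\Theta_I=\int_D\phi_I\zeta G$, and $\phi_I\ge c$ is the rescaled restriction of $\phi$.

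Since $\int u_a=O(r^p)$, we have pointwise
$$\sum_kw_kb_{a,k\delta}=(-1)^Qu_a^{Q+1}+O(r^p)\,u_a.$$
For $l=1$ and $l=Q+1$, the function $r^{-p}\int u_a^l\,da$ lies between two positive constants on the support of $\zeta$. Consequently
$$(-1)^Q\,\mathbb E_0\Theta_IW=(-1)^Q\,t\,r^{-p}\iint\phi_I\,\zeta\sum_kw_kb_{a,k\delta}\,dx\,da\ge ct.$$
The truncation to $\Omega$ is negligible by the Cauchy–Schwarz inequality. So under $\pi_\pm$ the variable $\pm(-1)^Q\Theta_I$ has mean at least $ct$ and bounded variance.

As $t\sqrt M=r^{-\kappa/4}\to\infty$, Chebyshev's inequality shows that, with probability tending to one under the respective priors,
$$\pm(-1)^Qc(m)\ge\Delta:=\frac{c\,h^{s+d}Mt}{\ln n}\ge c\,(\ln n)^{-C}n^{-s/d-1/2+\eta\kappa/4}.$$
If some estimator had root mean squared error at most $\Delta/10$ for all $m$ and $f$, its sign would test one prior against the other with total error probability at most $1/50+o(1)$. This is impossible, since the total variation distance tends to zero. Hence $R_n\ge\Delta/10$ for all large $n$, and (ii) holds with $\epsilon=\eta\kappa/5$.
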